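# Individually Fair Clustering with Outliers at Stretch 3+ε: No Extra Center in Doubling Metrics, One Extra Center in General

Claude

*Autonomous unpublished manuscript*

## Abstract

In individually fair clustering with outliers, every point has its own radius, and all but $m$ points must have one of $k$ centers within that radius. For arbitrary radii, the best published polynomial-time algorithm stretches the radii by $1+3\sqrt3\approx6.196$, even when the clustering cost is ignored. We obtain stretch $3+\epsilon$ in every metric of fixed doubling dimension, with no extra center and no extra outlier. In general metrics we obtain stretch $3$ with one extra center. For arbitrary radii, any stretch below $3$ is NP-hard in both settings.

The same stretch and number of centers can be achieved together with a bound on the $k$-means cost. Deterministically, we discard $(1+\theta)m$ points and pay $(9+\epsilon)(1+1/\theta)$ times the optimum. With randomization, we discard at most $m$ points in expectation and pay $9+\epsilon$ times the optimum in expectation.

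The main algorithm is a local search guided by prices on the centers. Changing one price can disturb only a cone-shaped set of candidates, and in a doubling metric this set can be reoptimized exactly.

## 1 Introduction

A clustering of small total cost can leave some individuals far from every center. Jung et al. (2020) therefore proposed that each of the $n$ points should have a center within its *fair radius*, the distance to its $n/k$-th nearest neighbor. Real data also contain corrupted records, and serving them can pull centers away from everyone else. Maity et al. (2024, 2025) combined the two concerns: discard $m$ points, serve the others within $\gamma$ times their fair radii, and minimize the $k$-means cost.

Meeting the radii exactly is NP-hard. Approximation algorithms enlarge them by a factor that we call the *stretch*. Without outliers, stretch $3$ is compatible with a constant cost ratio. This paper asks whether outliers force a larger stretch. The usual route to stretch $3$ scans the points by increasing radius and reserves a center near each point that is not yet served. With outliers this breaks down, because the scanned point may be one that should be discarded.

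**Clustering with outliers.** The problem was introduced by Charikar et al. (2001). For $k$-means, Gupta et al. (2017) gave a local search that discards additional points. Krishnaswamy et al. (2018) obtained a constant ratio within both budgets, and Jiang (2026) improved the ratio to $9+\epsilon$. These results do not address individual radii.

**Individually fair clustering.** Without outliers, Mahabadi and Vakilian (2020) obtained a constant cost ratio at stretch $7$, and Vakilian and Yalçıner (2022) at stretch $3$. Bateni et al. (2024) gave a scalable local search. Dabas et al. (2026) proved that $3$ is the threshold for facility location with arbitrary radii, and they list outliers and penalties as open directions.

With outliers, Maity et al. (2024) give an LP rounding with stretch $16$ and no bound on the number of discarded points. Maity et al. (2025) state a constant cost ratio for a local search that discards $O(mk\log(n\Delta)/\epsilon)$ points, where $\Delta$ is the aspect ratio.

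When cost is ignored, Han et al. (2023) obtain stretch $4$ for nearest-neighbor radii. For arbitrary radii the cost-free problem is known as *priority $k$-supplier with outliers*. Bajpai et al. (2021) obtained stretch $9$, and Chekuri and Song (2024) improved this to $1+3\sqrt3$, leaving a gap to the lower bound of $3$.

Our contributions are the following. The algorithms accept arbitrary radii, including fair radii.

1. In metrics of fixed doubling dimension, such as $\mathbb R^d$ for fixed $d$, we give a polynomial-time $(3+\epsilon)$-approximation for priority $k$-supplier with outliers. It exceeds neither $k$ nor $m$ (Theorem 5).
2. In general metrics we achieve stretch $3$ with $k+1$ centers and $m$ outliers, or with $k$ centers and $2m$ outliers (Theorem 6).
3. We extend both results to the $k$-means objective (Theorem 7). Here a constant cost ratio comes with a small fraction of extra outliers, or with an outlier budget that is met in expectation.
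4. For arbitrary radii, stretch below $3$ is NP-hard already in the $\ell_1$ plane, even with one extra center (Theorem 8).

**Techniques.** We use the dual ascent of Jain and Vazirani (2001), with points ordered by radius as in Plesník (1987). It solves the problem if, at some price, it opens exactly $k$ centers. For $k$-median, Archer et al. (2003) showed that such a price exists when a *maximum* independent set of candidates is opened, which takes exponential time. Ahmadian et al. (2020) reach $k$ centers in polynomial time by raising one price at a time and removing one candidate at a time. We borrow both of these devices. Their method loses a factor $1+\epsilon$ in the objective, which here would mean extra outliers.

The new step is a way to avoid that loss. We follow an exponentially long sequence of prices by bisection. This is possible because, for a suitable order of the points, all changes caused by one price lie in a cone in which maximum independent sets can be computed. The result for general metrics instead adapts an interpolation argument of Jiang (2026).

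## 2 Preliminaries

Let $X$ be a collection of $n$ points, and let $F$ be a set of distinct candidate centers in the same metric space. Assume $1\le k\le|F|$ and $0\le m<n$. Each $v\in X$ has a radius $r(v)\ge0$. We write $F(v,t)=\{g\in F:d(v,g)\le t\}$ and $d(v,\emptyset)=\infty$. Arithmetic operations on distances count as single steps. Throughout, $0<\epsilon\le1$.

**Definition 1 (Fair solution).** A pair $(S,Z)$ with $S\subseteq F$ and $Z\subseteq X$ is *$\beta$-fair* if $d(v,S)\le\beta r(v)$ for all $v\in X\setminus Z$. Its cost is
$$\mathrm{cost}(S,Z)=\sum_{v\in X\setminus Z}d(v,S)^2 .$$
The instance is *feasible* if it has a $1$-fair solution with $|S|\le k$ and $|Z|\le m$. The least cost of such a solution is denoted by $C^*$.

The $(\gamma,k,m)$-fair problem of Maity et al. is the case $F=X$ and $r=\gamma\delta$, where $\delta$ is the fair radius. They also require that no center be an outlier. All our solutions have this property.

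**Definition 2 (Demands).** A *demand* $e$ consists of a point $v_e$, a radius $r_e\ge0$ and a positive integer weight $w_e$. Its ball is $B_e=F(v_e,r_e)$. For a family of demands, let
$$\mathrm{miss}_\beta(S)=\sum_{e:\ d(v_e,S)>\beta r_e}w_e,\qquad \mathrm{OPT}=\min_{S\subseteq F,\ |S|\le k}\mathrm{miss}_1(S).$$
We write $M$ for the number of demands and $W\ge M$ for their total weight.

With one unit demand per point, $\mathrm{miss}_\beta$ counts outliers. Section 4 encodes the clustering cost by further demands. A demand with an empty ball is missed by the optimum, so we delete such demands.

**Definition 3 (Doubling dimension).** The set $F$ has doubling dimension at most $D$ if every ball of $F$ is covered by $2^D$ balls of $F$ of half the radius.

Repeated halving gives the following standard bound.

**(P)** For $0<\sigma\le R$, a ball of $F$ of radius $R$ contains at most $(4R/\sigma)^D$ points whose pairwise distances exceed $\sigma$.

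A *$\sigma$-net* is a maximal subset of $F$ whose pairwise distances exceed $\sigma$. Every point of $F$ is within distance $\sigma$ of such a net.

## 3 Proposed Algorithm

The algorithm has three components. Section 3.1 turns prices on the centers into candidates called anchors, and shows when a set of anchors solves the problem. Section 3.2 confines the effect of changing one price. Section 3.3 searches through the prices. Section 3.1 is valid in every metric.

### 3.1 Prices and anchors

We fix an order of the demands and give each demand a *scale* $\rho_e$. An *anchor* is a pair $(g,t)$ consisting of a center $g\in F$ and a scale $t$. We also fix a symmetric *conflict* relation on anchors. These choices are made later, and they satisfy the following conditions for some $\kappa$ and $\beta$.

- **(C1)** Scales are nondecreasing along the order. Moreover, $r_e\le\rho_e$ and $r_e+\kappa\rho_e\le\beta r_e$.
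- **(C2)** If $d(g,h)\le2\min(s,t)$, then $(g,s)$ and $(h,t)$ conflict.
- **(C3)** If $(g,s)$ and $(h,t)$ conflict, then $d(g,h)\le\kappa\min(s,t)$.

A *packing* is a set of anchors in which no two distinct members conflict. A set $J$ of anchors *dominates* a set $V$ if every anchor of $V$ conflicts with a member of $J$. Every anchor conflicts with itself, so a maximal packing in $V$ dominates $V$. We write $S(J)$ for the set of centers appearing in $J$.

Given prices $z:F\to\mathbb R_{\ge0}$, the demands take turns paying toward all centers in their balls.

> **Algorithm 1: Pay($z$)**
>
> 1. Set $\mathrm{res}(g)\gets z(g)$ for all $g\in F$, and $A(z)\gets\emptyset$.
> 2. For each demand $e$, in order:
>    - Set $\alpha_e\gets\min\{w_e,\ \min_{g\in B_e}\mathrm{res}(g)\}$.
>    - Subtract $\alpha_e$ from $\mathrm{res}(g)$ for every $g\in B_e$.
>    - For every $g\in B_e$ with $\mathrm{res}(g)=0$ that has no anchor yet, add $(g,\rho_e)$ to $A(z)$.

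**The price path.** Let $\eta=1/(8k)$ and $T=2^M$. Start with all prices equal to zero. For each level $\lambda=0,\eta,2\eta,\dots,W$, take the centers $f\in F$ one after another, and raise $z(f)$ from $\lambda$ to $\lambda+\eta$ in $T$ equal steps. We call these $T$ steps the *stage* $(\lambda,f)$.

During this stage all prices lie in $[\lambda,\lambda+\eta]$. At the end of the path all prices exceed $W$, so there are no anchors.

**Lemma 1.**

(i) For any prices $z$, if $J$ dominates $A(z)$, then every demand with $\alpha_e<w_e$ satisfies $d(v_e,S(J))\le\beta r_e$.

Now let $z,z'$ be consecutive price vectors in a stage of level $\lambda$, and let $I\subseteq A(z)\cup A(z')$ be a packing.

(ii) We have $\lambda(|I|-k)\le\mathrm{OPT}+\frac14$.

(iii) If $J\supseteq I$ dominates $A(z')$, then $\mathrm{miss}_\beta(S(J))\le\mathrm{OPT}+\lambda(k-|I|)+\frac14$.

*Proof.* Suppose that $\alpha_e<w_e$. Then some $g\in B_e$ has residual zero after $e$ is processed, so $g$ has an anchor $(g,t)$ with $t\le\rho_e$. This anchor conflicts with a member of $J$. By (C3) and (C1),
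$$d(v_e,S(J))\le r_e+\kappa\rho_e\le\beta r_e .$$
This proves (i).

Let $\alpha,\alpha'$ be the payments under $z,z'$. Suppose that all residuals in the two runs differ by at most $x$ before some demand. Then its two payments differ by at most $x$, and afterwards the residuals differ by at most $2x$. Initially $x=\eta2^{-M}$, so
$$\sum_e|\alpha_e-\alpha'_e|\le\eta. \tag{1}$$

Fix an optimal set of centers. The demands that it misses pay at most $\mathrm{OPT}$ in total. Every other demand has an optimal center in its ball, and the demands whose balls contain $g$ pay at most $z'(g)$ in total. Hence
$$\sum_e\alpha'_e\le\mathrm{OPT}+k(\lambda+\eta). \tag{2}$$

For an anchor $a=(g,t)$, let $E_a=\{e:g\in B_e,\ \rho_e\le t\}$. If $a\in A(z)$, then the $\alpha$-payments of $E_a$ total $z(g)\ge\lambda$. If $a\in A(z')$, then its $\alpha'$-payments total at least $\lambda$.

The sets $E_a$ for $a\in I$ are disjoint. Indeed, a demand $e$ shared by $(g,s)$ and $(h,t)$ would give $d(g,h)\le2r_e\le2\min(s,t)$, and the two anchors would conflict by (C2). Writing $E=\bigcup_{a\in I}E_a$, we obtain $\sum_{e\in E}\alpha'_e\ge\lambda|I|-\eta$ from (1). Subtracting this from (2) gives
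$$0\le\sum_{e\notin E}\alpha'_e\le\mathrm{OPT}+\lambda(k-|I|)+(k+1)\eta. \tag{3}$$
Since $(k+1)\eta\le\frac14$, this proves (ii).

Finally, a demand missed by $S(J)$ at stretch $\beta$ lies outside $E$, and it has $\alpha'_e=w_e$ by (i). So (iii) also follows from (3). ∎

Both $\mathrm{miss}_\beta$ and $\mathrm{OPT}$ are integers. It therefore suffices to find a packing as in Lemma 1 that dominates $A(z')$ and has size **exactly** $k$. The next procedure either finds one or carries a larger packing one step forward.

> **Algorithm 2: Exchange($I,z,z'$)**
>
> Input: consecutive prices $z,z'$ and a packing $I\subseteq A(z)$ with $|I|>k$.
>
> 1. Set $V\gets A(z)\cup A(z')$, and extend $I$ to a maximal packing in $V$.
> 2. For each $a\in A(z)\setminus A(z')$:
>    - Delete $a$ from $V$, and from $I$ if it is present.
>    - Extend $I$ to a maximal packing in $V$.
>    - If $|I|=k$, return $I$.
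> 3. Return $I$.

**Lemma 2.** On input $I$, Exchange returns a packing $I'$ of one of two kinds:

(a) $|I'|=k$ and $\mathrm{miss}_\beta(S(I'))\le\mathrm{OPT}$; or

(b) $|I'|>k$ and $I\cap A(z')\subseteq I'\subseteq A(z')$.

*Proof.* The set $V$ always contains $A(z')$, so the packing dominates $A(z')$ after each extension. Its size falls by at most one per iteration. If it reaches $k$, then Lemma 1(iii) with $J=I'$ gives (a). Otherwise it stays above $k$. No anchor of $A(z')$ is ever deleted, and at the end $V=A(z')$. This gives (b). ∎

Calling Exchange at every step of the path would take exponential time. We next show how to skip almost all steps.

### 3.2 Confining the effect of one price

Assume that $F$ has doubling dimension at most $D$. Put $\xi=\epsilon/10$ and $K=7\cdot24^D/\xi$.

**Scales.** Set $\rho_e=0$ if $r_e=0$. Otherwise let $\rho_e$ be the least integer power of $1+\xi$ that is at least $r_e$.

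**Conflicts.** For each scale $t>0$, fix a $\xi t$-net, and let $\pi_t(g)$ be a net point within distance $\xi t$ of $g$. Let $\pi_0(g)=g$. Two anchors, with centers $g,h$ and smaller scale $t$, conflict if
$$d(\pi_t(g),\pi_t(h))\le(2+2\xi)t .$$

**Order.** For each scale $t>0$, also fix a $t$-net. Color it greedily so that distinct net points within distance $6t$ receive different colors. By (P), at most $24^D$ colors are used.

Assign each demand $e$ of scale $t$ to a net point $p(e)$ within distance $t$ of some member of $B_e$. Then $B_e\subseteq F(p(e),3t)$. Order the demands by scale, then by the color of $p(e)$, and break remaining ties arbitrarily.

Conditions (C1)–(C3) now hold with $\kappa=2+4\xi$ and $\beta=3+\epsilon$, because $1+(2+4\xi)(1+\xi)\le3+\epsilon$.

The *cone* of a center $f$ is the set of anchors
$$\mathrm{Cone}(f)=\{(g,t):d(f,g)\le Kt\}.$$

**Lemma 3.** If $z$ and $z'$ differ only at $f$, then $A(z)\setminus\mathrm{Cone}(f)=A(z')\setminus\mathrm{Cone}(f)$.

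*Proof.* Run Pay on both vectors in parallel. Call a center *disturbed* once its two residuals have differed. Initially only $f$ can be disturbed. A demand of scale zero has a single center in its ball, so it disturbs no new center.

Consider the demands of one scale $t>0$ and one color. Those assigned to the net point $p$ read and change residuals only in $F(p,3t)$. These balls are disjoint for different net points of the same color. If such a ball contains no disturbed center when the color class begins, then it contains none when the class ends. Otherwise all its centers are within distance $6t$ of a center that was already disturbed.

Each color class therefore increases the largest distance from $f$ to a disturbed center by at most $6t$. After all demands of scale at most $t$, this distance is at most
$$6\cdot24^D\,t\sum_{j\ge0}(1+\xi)^{-j}\le Kt .$$

Now let $(g,t)\in A(z)$ with $d(f,g)>Kt$. The center $g$ is undisturbed throughout all scales up to $t$, so it receives its anchor at the same demand in both runs. Hence $(g,t)\in A(z')$. The reverse inclusion is symmetric. ∎

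A cone may span many scales and contain a large packing. However, its large scales interact with its small scales in only a few ways.

**Lemma 4.** For any $V\subseteq A(z)\cap\mathrm{Cone}(f)$, a largest packing in $V$ can be found in time $c(\epsilon,D)\,\mathrm{poly}(|F|)$.

*Proof.* List $V$ as $a_1,a_2,\dots$ by nonincreasing scale. For a packing $P\subseteq\{a_1,\dots,a_{j-1}\}$, define its *shadow* as the set of anchors $a_i$ with $i\ge j$ that conflict with a member of $P$.

Packings with the same shadow have the same extensions. A dynamic program may therefore keep one largest packing for each shadow. At step $j$ it tries skipping $a_j$ and, if $a_j$ is outside the shadow, adding it. It remains to bound the number of shadows at step $j$.

Let $t$ be the scale of $a_j$. All members of $P$ have scale at least $t$. Call a member *near* if its center is within distance $t$ of $f$, and *far* otherwise. By (C2), there is at most one near member.

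Suppose that a far member with center $g$ conflicts with $a_i=(h,s)$, where $i\ge j$. Then $s\le t$, and the conflict depends on $g$ only through $\pi_s(g)$. Since $d(f,h)\le Ks$, both $g$ and $\pi_s(g)$ are within distance $(K+3)s$ of $f$. As $d(f,g)>t$, it follows that $s>t/(K+3)$.

The shadow is thus determined by two pieces of information:

- the near member, if there is one;
- for each scale $s\in(t/(K+3),t]$, the set of points of $F(f,(K+3)s)$ that equal $\pi_s(g)$ for the center $g$ of some far member.

There are at most $1+\log_{1+\xi}(K+3)$ such scales. For each of them, the ball contains at most $(4(K+3)/\xi)^D$ points of the $\xi s$-net, by (P). If $b$ denotes the product of these two bounds, there are at most $(|F|+1)2^b$ shadows. ∎

### 3.3 Local search along the price path

Fix a stage $(\lambda,f)$ with price vectors $z_0,\dots,z_T$. By Lemma 3, the set $A(z_j)\setminus\mathrm{Cone}(f)$ does not depend on $j$. For a packing $O$ in this set, let $\mathrm{Best}(j,O)$ be a largest packing $P\subseteq A(z_j)$ with $P\setminus\mathrm{Cone}(f)=O$.

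To compute it, run Pay($z_j$), apply Lemma 4 to the anchors in the cone that conflict with no member of $O$, and add $O$ to the result.

> **Algorithm 3: ConeSearch**
>
> 1. Let $I$ be a maximal packing in $A(0)$. If $|I|\le k$, return $S(I)$.
> 2. For each stage $(\lambda,f)$ in order, set $i\gets0$ and repeat:
>    - (a) Set $O\gets I\setminus\mathrm{Cone}(f)$.
>    - (b) If $|\mathrm{Best}(T,O)|>k$, set $I\gets\mathrm{Best}(T,O)$ and go to the next stage.
>    - (c) By bisection on $[i,T]$, find $j$ with $|\mathrm{Best}(j,O)|>k\ge|\mathrm{Best}(j+1,O)|$.
>    - (d) Set $I\gets\mathrm{Exchange}(\mathrm{Best}(j,O),z_j,z_{j+1})$ and $i\gets j+1$.
>    - (e) If $|I|=k$, return $S(I)$.

**Theorem 5.** Suppose that $F$ has doubling dimension at most $D$. Then ConeSearch returns a set $S$ with
$$|S|\le k\qquad\text{and}\qquad\mathrm{miss}_{3+\epsilon}(S)\le\mathrm{OPT}.$$
It is deterministic and runs in time $c(\epsilon,D)\,\mathrm{poly}(|F|,W)$, where the degree of the polynomial is an absolute constant.

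*Proof.* At the start of each pass through (a)–(e), we maintain that $I$ is a packing in $A(z_i)$ with $|I|>k$. Step (b) establishes this invariant for the next stage. Step (d) preserves it by Lemma 2, unless the algorithm returns in (e).

The invariant implies $|\mathrm{Best}(i,O)|>k$. If step (c) is reached, we also have $|\mathrm{Best}(T,O)|\le k$. Bisection keeps a left endpoint with value above $k$ and a right endpoint with value at most $k$. It therefore finds the required $j$, and no monotonicity is needed.

**Bounding the number of outliers.** If the algorithm returns in step 1, all payments are zero, and Lemma 1(i) shows that no demand is missed. If it returns in step (e), the bound is Lemma 2(a).

**Runtime analysis.** Consider a pass that reaches (e) without returning. Since $O\subseteq A(z_{j+1})$, Lemma 2(b) shows that the new packing $I\subseteq A(z_{j+1})$ contains $O$. It also satisfies
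$$|I|>k\ge|\mathrm{Best}(j+1,O)|.$$
By the definition of Best, its part outside the cone cannot equal $O$. So that part strictly contains $O$.

Thus $O$ grows with every such pass, and a stage has at most $|F|+1$ passes. The algorithm cannot finish the last stage through (b), because the last price vector has no anchors. Hence it returns a solution.

There are $(8kW+1)|F|$ stages. Each pass makes $O(M)$ calls to Best and at most one call to Exchange. All prices and payments are integer multiples of $\eta2^{-M}$ and are at most $W+1$, so they have polynomial bit length. Lemma 4 gives the stated running time. ∎

With one unit demand per point, Theorem 5 finds a $(3+\epsilon)$-fair solution with at most $k$ centers and at most $m$ outliers for every feasible instance. In the optimization version of priority $k$-supplier with outliers, the radii are positive and the optimal scaling is one of the ratios $d(v,g)/r(v)$. Trying all of them gives a $(3+\epsilon)$-approximation.

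## 4 Approximation Guarantee

Without the doubling assumption, we have the following result. Its proof is in Appendix A.

**Theorem 6.** In every metric, one can find in time $\mathrm{poly}(|F|,W)$

(a) a set of at most $k+1$ centers with $\mathrm{miss}_3\le\mathrm{OPT}$, and

(b) a set of at most $k$ centers with $\mathrm{miss}_3\le2\,\mathrm{OPT}$.

We now bring in the clustering cost.

**Theorem 7.** Consider a feasible instance with arbitrary radii, in which $F$ has doubling dimension at most $D$. Each of the following can be computed in time $c(\epsilon,D)\,\mathrm{poly}(n,|F|)$. In both cases the solution always has at most $k$ centers and is always $(3+\epsilon)$-fair.

(i) For any integer $q\ge0$, a solution with
$$|Z|\le m+q\qquad\text{and}\qquad\mathrm{cost}(S,Z)\le(9+\epsilon)\Big(1+\frac m{q+1}\Big)C^*.$$

(ii) A random solution with $\mathbb E|Z|\le m$ and $\mathbb E\,\mathrm{cost}(S,Z)\le(9+\epsilon)C^*$.

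In a general metric, (i) and (ii) hold with $3$-fair solutions and at most $k+1$ centers, in time $\mathrm{poly}(n,|F|,1/\epsilon)$.

For $\theta>0$, the choice $q=\lfloor\theta m\rfloor$ gives at most $(1+\theta)m$ outliers and cost ratio $(9+\epsilon)(1+1/\theta)$. The choice $q=0$ gives at most $m$ outliers and cost ratio $(9+\epsilon)(m+1)$.

*Proof.* Put $\epsilon_0=\epsilon/100$. In the doubling case we use Theorem 5 with $\beta=3+\epsilon_0$. In the general case we use Theorem 6(a) with $\beta=3$.

First run the algorithm with one unit demand of radius zero per point. If $C^*=0$, this gives a solution of cost zero with at most $m$ outliers, and we are done.

Otherwise $C^*\in[x^2,nx^2]$ for some positive distance $x$ between a point and a candidate center. We can therefore list $\mathrm{poly}(n,|F|,1/\epsilon)$ values $G$, one of which satisfies $C^*\le G\le(1+\epsilon_0)C^*$. We try them all, and keep the cheapest output that meets the outlier bound. For (ii), cost and outliers are compared in expectation.

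Fix the correct value of $G$, and set
$$L=\lceil n/\epsilon_0\rceil,\qquad\sigma=G/L,\qquad H=L+n .$$
These choices give
$$\beta^2\sigma(H+n)\le(3+\epsilon_0)^2(1+2\epsilon_0)(1+\epsilon_0)\,C^*\le(9+\epsilon)C^*. \tag{4}$$

For an integer $1\le\mu\le H+1$, give each point $v$ a total of $\mu$ unit demands, with radii
$$\min\{r(v),\sqrt{j\sigma}\},\qquad j=0,\dots,\mu-1 .$$
Consider an optimal fair solution. An inlier at distance $x\le r(v)$ from its centers misses only the demands with $j<x^2/\sigma$. An outlier misses at most $\mu$ demands. Hence
$$\mathrm{OPT}\le C^*/\sigma+n+\mu m\le H+\mu m .$$

Let $S_\mu$ be the output on these demands. Let $Z_\mu$ consist of the points all of whose demands are missed at stretch $\beta$. A point $v\notin Z_\mu$ satisfies $d(v,S_\mu)\le\beta r(v)$. If it misses exactly $j$ demands, then its demand of index $j$ is served, so $d(v,S_\mu)^2\le\beta^2j\sigma$. Thus $(S_\mu,Z_\mu)$ is $\beta$-fair, and
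$$\frac{\mathrm{cost}(S_\mu,Z_\mu)}{\beta^2\sigma}+\mu|Z_\mu|\le H+\mu m. \tag{5}$$

For (i), take $\mu=\lfloor H/(q+1)\rfloor+1$. Then (5) gives $|Z_\mu|\le m+H/\mu<m+q+1$. It also gives
$$\mathrm{cost}(S_\mu,Z_\mu)\le\beta^2\sigma\Big(H+\frac{Hm}{q+1}+m\Big)\le\beta^2\sigma(H+n)\Big(1+\frac m{q+1}\Big).$$
Now apply (4).

For (ii), set $S_0=\emptyset$ and $Z_0=X$, so that (5) also holds for $\mu=0$. We have $|Z_0|>m$, while (5) gives $|Z_{H+1}|\le m$. Hence some $\mu$ satisfies $|Z_\mu|>m\ge|Z_{\mu+1}|$.

Output solution $\mu+1$ with probability $p$ and solution $\mu$ otherwise, where $p$ is chosen so that $\mathbb E|Z|=m$. Averaging the two instances of (5) gives
$$\frac{\mathbb E\,\mathrm{cost}}{\beta^2\sigma}\le H+\mu\,(m-\mathbb E|Z|)+p\,(m-|Z_{\mu+1}|)\le H+n .$$
Again (4) finishes the proof. ∎

For arbitrary radii, the constant $3$ in these results cannot be lowered. The proof is in Appendix B.

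**Theorem 8.** Fix $\beta<3$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for every feasible instance, a $\beta$-fair solution with at most $k+1$ centers and at most $m$ outliers. This holds even when $F=X\subset\mathbb Z^2$, distances are measured in $\ell_1$, and all radii lie in $\{0,1\}$.

Theorem 8 concerns prescribed radii in a doubling metric. It does not exclude a smaller stretch for nearest-neighbor radii or for the Euclidean norm.

## 5 Conclusion

For arbitrary radii in metrics of fixed doubling dimension, stretch $3+\epsilon$ is attainable in polynomial time within both the center budget and the outlier budget. No smaller constant is possible for this class unless $\mathrm P=\mathrm{NP}$. In general metrics, one extra center suffices for stretch $3$. The results are theoretical: the factor $c(\epsilon,D)$ is doubly exponential in a polynomial of $D$, and we report no experiments.

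Two questions are left open. The first is whether the extra center can be removed in general metrics. The second is whether stretch $3+\epsilon$ is compatible with a constant cost ratio when at most $m$ points may be discarded in every outcome. Theorem 7 gives only the ratio $O(m+1)$ in that case.

## Appendix A. General metrics

*Proof of Theorem 6.* Order the demands by radius and set $\rho_e=r_e$. Let $(g,s)$ and $(h,t)$ conflict exactly when $d(g,h)\le2\min(s,t)$. Conditions (C1)–(C3) hold with $\kappa=2$ and $\beta=3$.

Fix a greedy rule that selects a maximal packing in each $A(z)$. If it selects at most $k$ anchors at $z=0$, then no demand is missed, by Lemma 1(i). Otherwise we bisect the entire price path, at whose end the rule selects nothing. This gives consecutive vectors $z,z'$ of some level $\lambda$ such that the rule selects more than $k$ anchors at $z$ and at most $k$ at $z'$. By Lemma 1(ii),
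$$\lambda\le\mathrm{OPT}+\tfrac14. \tag{6}$$

We interpolate between the two packings as in the proof of Lemma 3.1 of Jiang (2026). We maintain packings $P,Q\subseteq A(z)\cup A(z')$ and a set $U$ of at most one anchor such that
$$|Q|=k,\qquad|P\cup U|\le k,\qquad P\cup U\text{ dominates }A(z').$$
Initially $P$ is the packing selected at $z'$, the set $Q$ consists of $k$ anchors selected at $z$, and $U=\emptyset$.

While $P\not\subseteq Q$, choose $u\in P\setminus Q$ and $v\in Q\setminus P$. The latter exists because $|P|\le|Q|$. Start from $J=(P\cap Q)\cup\{u,v\}$, which has at most $k+1$ members. As long as $|J|\le k$ and some anchor of $A(z')$ conflicts with no member of $J$, add that anchor to $J$.

Both $J\setminus\{u\}$ and $J\setminus\{v\}$ are packings at the start, and they remain so. When the additions stop, there are two cases.

- If $|J|=k+1$, replace $Q$ by $J\setminus\{v\}$.
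- Otherwise $|J|\le k$ and $J$ dominates $A(z')$. Replace $P$ by $J\setminus\{u\}$ and $U$ by $\{u\}$.

Either update preserves the invariants and enlarges $P\cap Q$. So $P\subseteq Q$ after at most $k$ updates.

At that point $Q\cup U$ dominates $A(z')$ and contains the packing $Q$ of size $k$. Lemma 1(iii) and integrality give (a).

If $|Q\cup U|\le k$, then (b) follows as well. Otherwise $|P\cup U|\le k$ implies that some anchor $a\in Q$ lies outside $P\cup U$. The set $(Q\setminus\{a\})\cup U$ has $k$ members, dominates $A(z')$, and contains a packing of size $k-1$. By Lemma 1(iii) and (6), it misses weight at most
$$\mathrm{OPT}+\lambda+\tfrac14\le2\,\mathrm{OPT}+\tfrac12 .$$
Integrality gives (b). ∎

## Appendix B. Hardness

*Proof of Theorem 8.* We use a grid drawing in the manner of Feder and Greene (1988). The outlier budget serves to restrict where centers can be placed.

Vertex cover is NP-hard in planar graphs of maximum degree three (Garey and Johnson, 1977). Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges drawn as internally disjoint grid paths (Tamassia and Tollis, 1989).

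Scale the drawing by $20$. In each path, choose one straight piece of length $20$. Replace its two middle steps by a four-step detour along the other three sides of a $1\times2$ rectangle. The resulting drawing is an induced subgraph of the grid, and the path of an edge $e$ has length $4\ell_e+2$ for some integer $\ell_e$.

Call a point of the drawing *even* or *odd* according to the parity of its coordinate sum. The original vertices are even, and each odd point has exactly two neighbors in the drawing. Let $\Gamma$ be the graph whose vertices are the even points and whose edges are the odd points.

The graph $\Gamma$ arises from the original graph by subdividing each edge $e$ exactly $2\ell_e$ times. This raises the vertex cover number by $\sum_e\ell_e$. It is therefore NP-hard to decide whether $\Gamma$ has a vertex cover of a given size $k_0\le|V(\Gamma)|$.

Let $F=X$ consist of ten widely separated copies of the drawing, translated so that parities are preserved. Give even points radius $0$ and odd points radius $1$. If $N$ is the number of even points, set $k=10k_0$ and $m=N-k$. The distance between an odd point and an even point is $1$ if they are incident in a copy of $\Gamma$, and at least $3$ otherwise.

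Suppose that $\Gamma$ has a vertex cover of size $k_0$. Open it in every copy and discard the remaining $m$ even points. This solution is $1$-fair, so the instance is feasible.

Conversely, take a $\beta$-fair solution with at most $k+1$ centers and at most $m$ outliers. Every even point that is not a center must be an outlier, so at least $k$ centers are even.

- If $k+1$ centers are even, then at most one odd point is an outlier. The centers therefore cover all but at most one edge.
- If exactly $k$ centers are even, then no odd point is an outlier. There is at most one odd center, and it serves at most nine odd points. The even centers therefore cover all but at most nine edges.

In both cases the ten copies together have a vertex cover of size at most $10k_0+9$. One copy then has a vertex cover of size at most $k_0$. An algorithm as in the statement would thus decide vertex cover in polynomial time. ∎
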